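\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcomm\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Following the leader is minimax optimal]{Following the leader is minimax optimal for best arm identification with many arms and a known best mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives an exact minimax regret policy for best arm identification with $K$ treatments in the diffusion regime. The treatments are assumed to have a common known variance, and the value of the largest mean is assumed known. The gaps are unrestricted. The result holds for every $K$ if the experiment ends at an independent exponential deadline, and for every $K$ above an absolute constant, which we do not compute, if the budget is fixed. The policy always samples the treatment with the highest cumulative outcome in excess of a benchmark. The least favorable prior has exactly $K$ support points, as conjectured by Adusumilli, and minimax regret has an explicit formula. If the largest mean is unknown, the conjecture is false: with a fixed budget, equal variances and $K\ge3$, no prior with bounded support is least favorable.
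\end{abstract}
\maketitle

\section{Introduction}

An experimenter who must choose one of $K$ treatments can use the outcomes seen so far to decide which treatment to try next. Which design minimizes the worst-case regret of the final choice? For $K=2$, \citet{A22} solved this Best Arm Identification (BAI) problem in the diffusion regime. Nature uses a two-point prior that makes all sampling rules equally good, and the Neyman allocation is minimax. That paper ends with a conjecture and a question about $K\ge3$. The conjecture, which goes back to \citet{A21}, is that the least favorable prior has one support point per arm. The question is whether any prior still induces indifference.

We settle the conjecture for equal variances in the cases listed below. The answer depends on whether the agent knows a single number, the value $\mu^{*}$ of the largest mean. Knowing $\mu^{*}$ says nothing about which arm is best and places no restriction on the gaps.

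Suppose first that $\mu^{*}$ is known and the variances are one. Fix $\theta>0$ and score each arm by its cumulative outcome in excess of the benchmark $\mu^{*}-\theta$. \emph{Following the leader} means sampling the arm with the highest score, and adopting that arm when the experiment ends. With a fixed budget of one unit of time and $K\ge K_{0}$ arms, where $K_{0}$ is an absolute constant, we show that this policy is exactly minimax for a suitable $\theta$ (Theorem \ref{thm:fixed}). Minimax regret equals
\begin{equation}\label{eq:VK}
V_{K}=\max_{\theta>0}\,2\theta\left\{\Phi(-\theta)+\beta e^{-(1-\beta^{2})\theta^{2}/2}\,\Phi(\beta\theta)\right\},\qquad\beta:=1-\frac{2}{K}.
\end{equation}
The least favorable prior picks the best arm uniformly and puts all the others $2\theta$ below it. At $K=2$, \eqref{eq:VK} reduces to the value in \citet{A22}. Our proof does not compute $K_{0}$, and for $3\le K<K_{0}$ it only shows that $V_{K}$ is a lower bound.

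If the experiment instead ends at an independent exponential deadline, the same kind of policy and prior form an equilibrium for every $K\ge2$ (Theorem \ref{thm:exp}). This also gives the exact minimax policy for the discounted $K$-armed bandit with known $\mu^{*}$.

Suppose next that $\mu^{*}$ is unknown. With two arms of equal variance this costs nothing. With $K\ge3$ arms of equal variance and a fixed budget, we show that no prior with bounded support is least favorable (Theorem \ref{thm:unknown}). In particular, no finite number of support points is enough.

We are not aware of an earlier exact solution to an adaptive minimax regret BAI problem with three or more Gaussian arms. The order $\sqrt{K}$ of the regret is well known \citep{AB09,BMS11}. \citet{HKS20} obtain the leading constant for elimination algorithms under a related probably approximately correct criterion. \citet{Kato24} extends the Neyman allocation to $K$ arms using error exponents, \citet{IQW25} show that adaptation improves these exponents when $K\ge3$, and \citet{Joo25} characterizes minimax regret decisions after a non-adaptive experiment. Bandits with known $\mu^{*}$ are studied by \citet{BPR13} and \citet{GMS19}.

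The agent's side of our equilibrium has classical roots. Following the leader appears in the scanning problem of \citet{Z66} and in the bandit problem of \citet{R78}. \citet{C95} showed, in discrete time, that it is Bayes optimal to inspect either of the two most likely locations of a hidden object. We verify the continuous time version of this directly. Our contribution is nature's side: among all configurations of $K-1$ gaps, the worst one for this policy is the very configuration against which it is Bayes.

\section{Setup in the diffusion regime}

Arm $a\in\{1,\dots,K\}$ has mean $\mu_{a}$ and variance one. A common variance $\sigma^{2}$ just multiplies all gaps and regrets by $\sigma$. At time $t$ the agent divides her attention according to a probability vector $\pi(t)$. Cumulative outcomes and sampling times start at zero and follow
\[
dx_{a}=\mu_{a}\pi_{a}\,dt+\sqrt{\pi_{a}}\,dW_{a},\qquad dq_{a}=\pi_{a}\,dt,
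\]
with independent Wiener processes $W_{a}$. A policy $\bm{d}$ consists of $\pi(\cdot)$ and a recommendation $I(t)$, which is adopted if the experiment ends at time $t$. Both are progressively measurable, and the filtration may contain independent randomization.

We use the weak formulation. Under $\PP_{0}$ the $x_{a}$ are orthogonal continuous martingales with quadratic variations $q_{a}$. The law $\PP_{\mu}$ has density
\[
L_{\mu}(x,q)=\exp\sum_{a}\left(\mu_{a}x_{a}-\tfrac12\mu_{a}^{2}q_{a}\right),
\]
evaluated at $(x(t),q(t))$, on the history up to $t$. So a policy is determined by its law under any one $\mu$. Its regret at time $t$ is
\[
R_{t}(\bm{d},\mu)=\E_{\mu}\left[\max_{a}\mu_{a}-\mu_{I(t)}\right].
\]
Under a \emph{fixed budget} the criterion is $R_{1}$. Under a \emph{random deadline}, which is exponential with mean one and not announced in advance, it is
\[
R^{\exp}(\bm{d},\mu)=\int_{0}^{\infty}e^{-t}R_{t}(\bm{d},\mu)\,dt.
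\]

In Sections \ref{sec:exp} and \ref{sec:fixed} the largest mean is known. We subtract it from all outcomes, so nature chooses from
\[
\Theta=\{\mu\in\mathbb{R}^{K}:\max\nolimits_{a}\mu_{a}=0\}.
\]
The Bayes regret of a prior is the infimum of its average regret over policies. The prior is least favorable if this equals minimax regret. We write $\phi,\Phi$ for the standard normal density and distribution function.

\section{Minimax optimal policy under a random deadline}\label{sec:exp}

For $\theta>0$, let $p_{\theta}$ be the uniform prior on the $K$ vectors that have one coordinate equal to $0$ and the rest equal to $-2\theta$. Define the scores and their drifts by
\[
Z_{a}=x_{a}+\theta q_{a},\qquad m_{a}=\mu_{a}+\theta.
\]
The equilibrium is found in three steps. The first two will be used again for the fixed budget.

\subsection*{1. Indifference between the top two arms.}

Let $\E^{\circ}$ denote expectation when every mean is $-2\theta$. Relative to this law, the likelihood that arm $a$ is best is $e^{2\theta Z_{a}}$. The average regret under $p_{\theta}$ at time $t$ is therefore
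\begin{equation}\label{eq:bayes}
2\theta\left\{1-K^{-1}\E^{\circ}\left[e^{2\theta Z_{I(t)}(t)}\right]\right\}.
\end{equation}
To maximize the expectation we use a value function in the integral form of \citet{W80}. For $d\ge0$ and $t>0$, define $J$ by $J(0,t)=0$ and
\[
J_{d}(d,t)=2\theta\,\Phi\left(\frac{\theta t-d}{\sqrt{t}}\right)+\frac{2}{\sqrt{t}}\,\phi\left(\frac{\theta t-d}{\sqrt{t}}\right),
\]
where subscripts on $J$ denote derivatives. Then
\[
J_{dd}=-2d\,t^{-3/2}\phi\left((\theta t-d)/\sqrt{t}\right),
\]
which is zero at $d=0$ and negative for $d>0$. The function $J_{d}$ solves $\partial_{t}=\frac12\partial_{d}^{2}-\theta\partial_{d}$. Integrating this equation in $d$ gives
\begin{equation}\label{eq:Jt}
J_{t}=\tfrac12J_{dd}-\theta\{J_{d}-J_{d}(0,t)\}.
\end{equation}
Also $0\le J\le2\theta d+2$, and $J\to1$ as $t\downarrow0$, locally uniformly in $d>0$.

For $z\in\mathbb{R}^{K}$ put $z^{*}=\max_{a}z_{a}$, $D(y)=\sum_{a}(z_{a}-y)_{+}$ and $n(y)=\#\{a:z_{a}>y\}$. Define
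\[
U(z,t)=\int_{-\infty}^{z^{*}}2\theta e^{2\theta y}J(D(y),t)\,dy.
\]
We have $0\le U\le3\sum_{a}e^{2\theta z_{a}}$, and $U$ extends continuously to $t=0$ with $U(z,0)=e^{2\theta z^{*}}$. Since
\[
\partial_{a}U=\int_{-\infty}^{z_{a}}2\theta e^{2\theta y}J_{d}(D(y),t)\,dy,
\]
$U$ is of class $C^{2,1}$ for $t>0$. Differentiating once more and using \eqref{eq:Jt}, we get $(\frac12\partial_{a}^{2}-\theta\partial_{a}-\partial_{t})U=G(z_{a})$, where
\[
G(\zeta)=\theta e^{2\theta\zeta}\{J_{d}(D(\zeta),t)-J_{d}(0,t)\}-\int_{\zeta}^{z^{*}}2\theta e^{2\theta y}J_{t}(D(y),t)\,dy.
\]
Now $G(z^{*})=0$. Because $D'=-n$, \eqref{eq:Jt} gives $G'=\theta e^{2\theta\zeta}(1-n)J_{dd}$ almost everywhere. Hence
\begin{equation}\label{eq:G}
G(z_{a})=\theta\int_{z_{a}}^{z^{*}}e^{2\theta y}\{n(y)-1\}J_{dd}(D(y),t)\,dy\le0,
\end{equation}
with equality if and only if at most one coordinate of $z$ exceeds $z_{a}$.

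Apply It\^o's formula to $U(Z(s),t-s)$. Its running supremum is integrable by the bound on $U$, and its drift is nonpositive. After localization, dominated and monotone convergence give
\[
\E^{\circ}\left[e^{2\theta\max_{a}Z_{a}(t)}\right]=U(0,t)+\E^{\circ}\int_{0}^{t}\sum_{a}\pi_{a}(s)G(Z_{a}(s))\,ds,
\]
where $G$ is computed at the state $(Z(s),t-s)$. A policy is thus Bayes at horizon $t$ if and only if, up to null sets, it samples only arms with one of the two highest scores and recommends an arm with the highest score.

Integration by parts gives $U(0,t)=\int_{0}^{\infty}e^{-2\theta r/K}J_{d}(r,t)\,dr$. Evaluating this Gaussian integral and using \eqref{eq:bayes}, the Bayes regret is $2\theta e_{K}(\theta\sqrt{t})$, where
\begin{equation}\label{eq:eK}
e_{K}(v)=\Phi(-v)+\beta e^{-(1-\beta^{2})v^{2}/2}\Phi(\beta v).
\end{equation}

\subsection*{2. The regret from following the leader.}

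In continuous time, following the leader produces a Walsh Brownian motion; see \citet{BPY89}. Let $Y$ be a reflecting Brownian motion started at zero. Label its excursions independently and uniformly from $\{1,\dots,K\}$, and let $I(t)$ be the current label, with $I=1$ on the zero set of $Y$. Normalize the local time $\ell$ so that $Y-K\ell$ is a Brownian motion. Then the processes
\[
Z_{a}=Y\,\mathbb{I}\{I=a\}-\ell
\]
are orthogonal continuous martingales with quadratic variations $q_{a}=\int\mathbb{I}\{I=a\}\,dt$.

We take this as the law of the policy $\bm{d}_{\theta}$ when every mean is $-\theta$. The policy samples and recommends $I(t)$, which has the highest score. By Step 1 it is Bayes against $p_{\theta}$ at every horizon. Under a general $\mu$, the processes $Z_{a}-m_{a}q_{a}$ are martingales.

For $\lambda>0$ define
\begin{equation}\label{eq:psi}
\psi_{m}(\lambda)=m+\sqrt{m^{2}+2\lambda},\qquad\text{so that}\quad\tfrac12\psi_{m}^{2}-m\psi_{m}=\lambda,
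\end{equation}
and let $S=\sum_{a}\psi_{m_{a}}$. We claim that for each arm $i$,
\begin{equation}\label{eq:ray}
\int_{0}^{\infty}e^{-\lambda t}\,\PP_{\mu}(I(t)=i)\,dt=\frac{\psi_{m_{i}}(\lambda)}{\lambda S(\lambda)}.
\end{equation}
Call the right side $H_{0}$. Set $c_{a}=H_{0}-\mathbb{I}\{a=i\}/\lambda$, and consider the bounded process
\[
H=H_{0}+\sum_{a}c_{a}\left(e^{-\psi_{m_{a}}(Z_{a}+\ell)}-1\right).
\]
The local time grows only when every $Z_{a}+\ell$ is zero, so its coefficient in $dH$ is $-\sum_{a}c_{a}\psi_{m_{a}}=0$. By \eqref{eq:psi} the drift of $H$ is $\lambda H-\mathbb{I}\{I=i\}$. Taking the expectation of $e^{-\lambda t}H(t)$ and letting $t\to\infty$ proves \eqref{eq:ray}.

For $\mu\in\Theta$, label the arms so that $\mu_{1}=0$. Then $m_{1}=\theta$, and arm $a$ has gap $\theta-m_{a}\ge0$. Consequently
\begin{equation}\label{eq:transform}
\int_{0}^{\infty}e^{-\lambda t}R_{t}(\bm{d}_{\theta},\mu)\,dt=\frac{\sum_{a\ge2}(\theta-m_{a})\psi_{m_{a}}(\lambda)}{\lambda S(\lambda)}.
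\end{equation}

\subsection*{3. Determining the equilibrium value of $\theta$.}

Take $\lambda=1$. Let $u$ be the positive root of
\begin{equation}\label{eq:u}
(K-1)u^{4}+2(K+2)u^{2}=4,
\end{equation}
and set
\[
\theta^{*}=\frac1u-\frac u2,\qquad V^{\exp}_{K}=\frac1u-\frac{3u}{2}.
\]
Both are positive because $u^{2}<1/2$. Note that $\psi_{-\theta^{*}}=u$, $\psi_{\theta^{*}}=2/u$ and $\theta^{*}-V_{K}^{\exp}=u$. By \eqref{eq:transform} and \eqref{eq:psi},
\begin{align*}
S\left\{R^{\exp}(\bm{d}_{\theta^{*}},\mu)-V_{K}^{\exp}\right\}
&=\sum_{a\ge2}\left(u\psi_{m_{a}}+1-\tfrac12\psi_{m_{a}}^{2}\right)-\frac{2V_{K}^{\exp}}{u}\\
&=-\frac12\sum_{a\ge2}(\psi_{m_{a}}-u)^{2}+(K-1)\left(1+\frac{u^{2}}{2}\right)+3-\frac{2}{u^{2}}.
\end{align*}
The constant terms cancel by \eqref{eq:u}. So for every $\mu\in\Theta$,
\begin{equation}\label{eq:square}
R^{\exp}(\bm{d}_{\theta^{*}},\mu)=V_{K}^{\exp}-\frac{1}{2S}\sum_{a\ge2}(\psi_{m_{a}}-u)^{2}.
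\end{equation}
As $\psi_{m}$ is strictly increasing in $m$, nature's best responses are exactly the $K$ support points of $p_{\theta^{*}}$. The policy is Bayes against that prior, so we have an equilibrium. Moreover, any least favorable prior must be concentrated on the maximizers of the regret of a minimax policy. This proves:

\begin{thm}\label{thm:exp}
Suppose the variances are one, $\mu\in\Theta$, and the deadline is exponential with mean one. For every $K\ge2$, the policy $\bm{d}_{\theta^{*}}$ is minimax and minimax regret is $1/u-3u/2$, where $u$ solves \eqref{eq:u}. The prior $p_{\theta^{*}}$ is least favorable, and every least favorable prior is concentrated on its $K$ support points.
\end{thm}

\subsection*{Discussion of the minimax policy}

Step 1 shows what becomes of indifference with more arms: the agent is indifferent between the two highest scores. When $K=2$ this covers all sampling rules, as in \citet{A22}. When $K\ge3$ it does not. Along the path of $\bm{d}_{\theta^{*}}$, however, the $K-1$ trailing arms are always tied for second place. So \eqref{eq:G} vanishes for all $K$ arms at every instant of equilibrium play.

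Theorem \ref{thm:exp} holds unchanged for the discounted in-sample regret $\E_{\mu}\int_{0}^{\infty}e^{-t}\sum_{a}|\mu_{a}|\pi_{a}(t)\,dt$ on $\Theta$. The lower bound carries over because a draw from $\pi(t)$ is a possible recommendation. The upper bound carries over because $\bm{d}_{\theta^{*}}$ recommends the arm it is sampling.

\section{Minimax optimal policy under a fixed budget}\label{sec:fixed}

Let $\theta_{K}$ be any maximizer of $2\theta e_{K}(\theta)$, so that the maximum is the number $V_{K}$ in \eqref{eq:VK}.

\begin{thm}\label{thm:fixed}
Suppose the variances are one, $\mu\in\Theta$, and the budget is fixed at one.

(i) For every $K\ge2$, minimax regret is at least $V_{K}$.

(ii) There is an absolute constant $K_{0}$ such that, for every $K\ge K_{0}$, the policy $\bm{d}_{\theta_{K}}$ is minimax and minimax regret equals $V_{K}$. The prior $p_{\theta_{K}}$ is then least favorable, and every least favorable prior is concentrated on its $K$ support points.
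\end{thm}

Part (i) follows from \eqref{eq:eK}. For part (ii) it suffices, as before, to show that $R_{1}(\bm{d}_{\theta_{K}},\cdot)$ is maximized over $\Theta$ exactly when all $K-1$ gaps equal $2\theta_{K}$. An inequality between Laplace transforms does not give this. The difficulty is that many configurations have the same regret to leading order in $K$. We separate them through nature's first order condition.

All limits below are as $K\to\infty$, along arbitrary choices of maximizers. Constants do not depend on $K$ or on nature's choice. The function $v\mapsto2ve_{K}(v\sqrt{K})$ converges to $2ve^{-2v^{2}}$ uniformly on $[0,\infty)$. Hence
\begin{equation}\label{eq:limits}
\eps:=\theta_{K}^{-2}\to0,\qquad\kappa:=(K-1)\eps\to4,\qquad V_{K}/\theta_{K}\to2e^{-1/2}.
\end{equation}

\subsection*{1. Relaxing nature's problem.}

Let $\Gamma$ be the upward contour made of the arc $\{e^{i\alpha}:|\alpha|\le3\pi/4\}$ and the rays $\{re^{\pm3\pi i/4}:r\ge1\}$. Write
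\[
\cL[X]=\frac{1}{2\pi i}\int_{\Gamma}e^{\lambda}X(\lambda)\,d\lambda.
\]
Suppose $X$ is the Laplace transform of a function $f$ that is continuous on $(0,\infty)$, and that $X$ is analytic off $(-\infty,0]$ with polynomial growth on and to the right of $\Gamma$. Then Laplace inversion gives $\cL[X]=f(1)$ and $\cL[\lambda X]=f'(1)$. This applies to \eqref{eq:transform}: the regret is continuous at each $t>0$ because $Y(t)>0$ almost surely.

Write the drifts as $m_{a}=\theta_{K}b_{a}$ with $b_{a}\le1$, and define
\[
h_{b}(\lambda)=\frac{b+\sqrt{b^{2}+2\eps\lambda}}{\eps}=\frac{2\lambda}{\sqrt{b^{2}+2\eps\lambda}-b}.
\]
By \eqref{eq:psi},
\begin{equation}\label{eq:bh}
-bh_{b}=\lambda-\tfrac12\eps h_{b}^{2}.
\end{equation}
So $h_{b}$ and $-bh_{b}$ extend continuously to $b=-\infty$, with values $0$ and $\lambda$. For a probability measure $\rho$ on $[-\infty,1]$, let
\begin{gather*}
s=1+\sqrt{1+2\eps\lambda}+\kappa\int h_{b}\,d\rho,\qquad N=\kappa\int(1-b)h_{b}\,d\rho,\\
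F(\rho)=\cL\left[\frac{N}{\lambda s}\right].
\end{gather*}
If $\rho$ is the empirical distribution of $b_{2},\dots,b_{K}$, then \eqref{eq:transform} gives $R_{1}(\bm{d}_{\theta_{K}},\mu)=\theta_{K}F(\rho)$. We show that, for large $K$, the point mass $\delta_{-1}$ is the unique maximizer of $F$ over all $\rho$.

For $\lambda\in\Gamma$ in the upper half plane, every term of $s$ has argument in $[0,3\pi/4]$. The lower half plane is symmetric. Also $|bh_{b}|\le2|\lambda|$ for $b<0$. Hence, on $\Gamma$,
\begin{equation}\label{eq:bounds}
1+\int|h_{b}|\,d\rho\le C|s|,\qquad|N/s|\le C|\lambda|.
\end{equation}
Since $e^{\lambda}$ decays exponentially along $\Gamma$, such polynomial bounds let us pass limits and derivatives through $\cL$. In particular $F$ is weakly continuous and has a maximizer. From now on $\rho$ denotes a maximizer. By \eqref{eq:limits},
\begin{equation}\label{eq:atleast}
F(\rho)\ge F(\delta_{-1})\to2e^{-1/2}.
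\end{equation}

\subsection*{2. The leading order.}

We claim that, pointwise off $(-\infty,0]$,
\begin{equation}\label{eq:sN}
s\to2+4\lambda,\qquad\text{and on $\Gamma$,}\quad N\to8\lambda.
\end{equation}
We have $|\eps h_{b}-2b_{+}|\le\sqrt{2\eps|\lambda|}$ and $b_{+}\le\eps|h_{b}|$. Therefore
\[
\tfrac12\eps h_{b}^{2}=2b_{+}^{2}/\eps+O\left(\sqrt{\eps|\lambda|}\,|h_{b}|\right).
\]
Let $\omega=\kappa\int(2b_{+}^{2}/\eps)\,d\rho$. Since $b\le1$, it satisfies $0\le\omega\le s(0)-2$. By \eqref{eq:bh} and \eqref{eq:bounds}, on $\Gamma$,
\begin{equation}\label{eq:Napprox}
N=s-2-\omega+\kappa\lambda+O\left(\sqrt{\eps|\lambda|}\,|s|\right).
\end{equation}

The function $s$ is analytic off $(-\infty,0]$, is positive and continuous on $[0,\infty)$, and preserves the upper half plane. The reciprocal of any such function has the form $c_{0}+c_{1}/\lambda+\int_{(0,\infty)}(\lambda+r)^{-1}\nu(dr)$ with $c_{0},c_{1},\nu\ge0$ \citep[Theorems 6.2 and 7.3]{SSV12}. Here $c_{0}=c_{1}=0$, because $s(\infty)=\infty$ and $s(0)\ge2$. So
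\[
\frac{2}{s(\lambda)}=\int_{(0,\infty)}\frac{r}{\lambda+r}\,P(dr)
\]
for a measure $P$ of total mass $2/s(0)\le1$. It follows that $\cL[2/s]=\int re^{-r}\,dP$ and $\cL[2/(\lambda s)]=\int(1-e^{-r})\,dP\ge0$. Substituting \eqref{eq:Napprox} into $F$ and dropping the term in $\omega$,
\[
F(\rho)\le1+\int\left\{(1+2r)e^{-r}-1\right\}P(dr)+o(1).
\]
The integrand attains its maximum $2e^{-1/2}-1>0$ over $[0,\infty]$ only at $r=1/2$. By \eqref{eq:atleast}, the mass of $P$ tends to one and $P$ converges weakly to $\delta_{1/2}$. This gives $s\to2+4\lambda$ and $s(0)\to2$. Hence $\omega\to0$, and \eqref{eq:Napprox} completes the proof of \eqref{eq:sN}.

Taking $\lambda=1$ in \eqref{eq:sN} gives
\begin{equation}\label{eq:mean}
\int h_{b}(1)\,d\rho\to1.
\end{equation}
Now $h_{b}(1)$ is increasing in $b$, and tends to $1/|b|$ locally uniformly in $b<0$. So for large $K$ the support of $\rho$ contains a point $b\le-1/2$ and a point $b\ge-2$.

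\subsection*{3. Nature uses equal gaps.}

Put $A=1/s$ and $B=(1-N/s)/s$. The derivative of $F$ at $\rho$ in the direction of $\delta_{b}$ is $\kappa\{\Lambda(b)-\int\Lambda\,d\rho\}$, where
\[
\Lambda(b)=\cL\left[(B-bA)h_{b}/\lambda\right].
\]
This derivative is nonpositive for every $b$, and $\Lambda$ is continuous. So every support point of $\rho$ maximizes $\Lambda$. We show that $\Lambda$ has only one maximizer.

By \eqref{eq:sN}, $A$ and $B$ converge to the Laplace transforms of
\begin{equation}\label{eq:AB}
\tfrac14e^{-t/2}\qquad\text{and}\qquad\tfrac14(t-1)e^{-t/2}.
\end{equation}
With $c=e^{-1/2}/4$, this gives $\cL[\lambda A]\to-c/2$ and $\cL[\lambda B]\to c$.

Parametrize negative $b$ by $z=-1/b\in[0,\infty)$. Then
\[
\Lambda(-1/z)=\cL\left[(A+zB)\,k(\eps z^{2}\lambda)\right],\qquad k(v)=\frac{2}{1+\sqrt{1+2v}}.
\]
We have $k(0)=1$ and $k'(0)=-1/2$, and $k''$ is bounded on $|\arg v|\le3\pi/4$. Define $g(z)=\{\Lambda(-1/z)-\Lambda(-\infty)\}/\eps$ and $y=\cL[B]/\eps$. Taylor's formula gives, uniformly in $z\ge0$,
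\begin{equation}\label{eq:cubic}
g(z)=yz+\left(\frac c4+o(1)\right)z^{2}-\left(\frac c2+o(1)\right)z^{3}+O\left(\eps(1+z)z^{4}\right).
\end{equation}
The $o(1)$ terms do not depend on $z$. On bounded intervals, the remainder and its first two derivatives are $O(\eps)$.

Some support point has $z\le2$, and $g'\le0$ there. Hence $y\le C$. We use this to rule out support points with large $z$ or with $b\ge0$. Fix a sufficiently small constant $\eta>0$.

First suppose $z\ge1$ and $\eps z^{2}\le\eta$. Then \eqref{eq:cubic} gives $g(z)\le Cz^{2}-cz^{3}/4$ for large $K$. So there is a constant $\bar z$ such that $g(z)<0=g(0)$ whenever $z>\bar z$ in this range.

Next suppose $b\ge-\sqrt{\eps/\eta}$, and put $\xi=b/\sqrt{\eps}\ge-\eta^{-1/2}$. Then
\[
\Lambda(b)=\frac{\psi_{\xi}(1)}{\sqrt{\eps}}\,\cL\left[(B-bA)\chi_{\xi}\right],\qquad\chi_{\xi}(\lambda)=\frac{\psi_{\xi}(\lambda)}{\lambda\psi_{\xi}(1)}.
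\]
With $\chi_{\infty}=1/\lambda$, the functions $\chi_{\xi}$ are continuous in $\xi\in[-\eta^{-1/2},\infty]$ and uniformly bounded on $\Gamma$. Each is the Laplace transform of a positive function. Indeed, $\psi_{\xi}/\lambda$ is the transform of $2t^{-1/2}\int(v+\xi\sqrt t)_{+}\phi(v)\,dv$.

On $(0,1)$ the first function in \eqref{eq:AB} is positive and the second is negative. By the convolution formula and compactness, there is a constant $c'>0$ such that $0\le\cL[A\chi_{\xi}]\le C$ and $\cL[B\chi_{\xi}]\le-c'$ for all these $\xi$ and all large $K$. As $b\ge-o(1)$ and $\psi_{\xi}(1)$ is bounded away from zero, $\Lambda(b)\to-\infty$ uniformly in this range. But $\Lambda(-\infty)=\cL[A]$ is bounded, so this range contains no maximizer either.

The support of $\rho$ thus lies in $\{z\le\bar z\}$. By Step 2 it contains a point $z_{1}\ge1/2$, where $g'(z_{1})=0$. Subtracting this equation from the derivative of \eqref{eq:cubic} eliminates $y$:
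\[
g'(z)=(z_{1}-z)\left\{\frac c2(3z+3z_{1}-1)+o(1)\right\}\qquad\text{uniformly on }[0,\bar z].
\]
The term in braces is at least $c/4+o(1)$. So for large $K$, $z_{1}$ is the only maximizer, and $\rho=\delta_{-w_{K}}$ with $w_{K}=1/z_{1}$. By \eqref{eq:mean}, $w_{K}\to1$.

\subsection*{4. The common gap is exactly $2\theta_{K}$.}

Let $f_{K}(w)=F(\delta_{-w})$. Uniformly on $[1/2,2]$, and together with two derivatives,
\[
f_{K}(w)\to\cL\left[\frac{1+w}{\lambda+w/2}\right]=(1+w)e^{-w/2}.
\]
The limit has second derivative $(w-3)e^{-w/2}/4<0$. Hence $f_{K}$ is strictly concave on $[1/2,2]$ for large $K$, and it remains to show that $f_{K}'(1)=0$.

When the best arm has drift $\theta$ and the others have drift $-v$, the probability of error at time one is, by \eqref{eq:ray},
\[
E(\theta,v)=\cL\left[\frac{(K-1)\psi_{-v}}{\lambda\{\psi_{\theta}+(K-1)\psi_{-v}\}}\right].
\]
The integrand depends on $(\theta,v)$ only through $\psi_{\theta}/\psi_{-v}$. Since $\partial_{m}\ln\psi_{m}=(m^{2}+2\lambda)^{-1/2}$ is even in $m$, the two partial derivatives of $E$ agree on the diagonal. Therefore
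\[
\partial_{v}\{(\theta+v)E(\theta,v)\}\big|_{v=\theta}=\frac{d}{d\theta}\{\theta E(\theta,\theta)\}=\frac{d}{d\theta}\{\theta e_{K}(\theta)\}.
\]
At $\theta=\theta_{K}$ the left side is $f_{K}'(1)$ and the right side is zero. So $w_{K}=1$ for all large $K$. As the sequence of maximizers was arbitrary, Theorem \ref{thm:fixed} follows.\qed

\section{Unknown best mean}

Now let nature choose any $\mu\in\mathbb{R}^{K}$, and let $\bar V_{K}$ be minimax regret under the fixed budget. It is finite, as uniform sampling shows, and it is at least $V_{K}>0$.

\begin{thm}\label{thm:unknown}
Suppose the variances are one, $\mu\in\mathbb{R}^{K}$, the budget is fixed at one, and $K\ge3$. Then every prior with bounded support has Bayes regret strictly less than $\bar V_{K}$. In particular, $\bar V_{K}>V_{K}$.
\end{thm}

Suppose to the contrary that $p$ is least favorable and has bounded support. Bayes regret is concave in the prior and invariant to relabeling the arms, so we may take $p$ to be exchangeable. Since $\bar V_{K}>0$, we have $p(\mu_{i}>\mu_{j})>0$ for all $i\ne j$. Adding a constant $\tau$ to every mean gives another least favorable prior. We first show that this forces uniform sampling to be Bayes against $p$, and then that it is not.

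\subsection*{1. Uniform sampling would be Bayes.}

Take policies whose maximum regrets tend to $\bar V_{K}$. Under $\PP_{0}$ they satisfy $\E_{0}e^{\mu\cdot x(1)}\le e^{|\mu|^{2}/2}$ for all $\mu$. Along a subsequence, the laws of $(x(1),q(1),I(1))$ therefore converge to a law $Q$. Expectations of continuous functions with at most exponential growth converge too. Define
\[
r_{a}^{\tau}(x,q)=\int\left(\max\nolimits_{j}\mu_{j}-\mu_{a}\right)L_{\mu+\tau}(x,q)\,p(d\mu).
\]
For each policy, $\bar V_{K}\le\E_{0}\min_{a}r_{a}^{\tau}\le\E_{0}r_{I}^{\tau}$, and the last term is at most its maximum regret. In the limit,
\begin{equation}\label{eq:Q}
\E_{Q}\min\nolimits_{a}r_{a}^{\tau}=\E_{Q}r_{I}^{\tau}=\bar V_{K}.
\end{equation}
So $Q$-almost surely, $I$ minimizes $r_{a}^{\tau}$ for all integers $\tau$ at once.

Let $\mu'$ be $\mu$ with coordinates $i$ and $j$ exchanged. By exchangeability,
\begin{gather}
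r_{j}^{\tau}-r_{i}^{\tau}=\int_{\mu_{i}>\mu_{j}}(\mu_{i}-\mu_{j})\left(L_{\mu+\tau}-L_{\mu'+\tau}\right)p(d\mu),\label{eq:swap1}\\
\ln\frac{L_{\mu+\tau}}{L_{\mu'+\tau}}=(\mu_{i}-\mu_{j})\left\{x_{i}-x_{j}-(q_{i}-q_{j})\left(\tau+\frac{\mu_{i}+\mu_{j}}{2}\right)\right\}.\label{eq:swap2}
\end{gather}
If $q_{i}\ne q_{j}$, some integer $\tau$ makes the term in braces negative on the whole support of $p$. Then $r_{j}^{\tau}<r_{i}^{\tau}$. Hence $q_{I}=q_{j}$ for every $j$, which means that every $q_{a}$ equals $1/K$, $Q$-almost surely.

The identity $\E_{Q}L_{\mu}=1$ for all $\mu$ now shows that the $x_{a}$ are independent $\mathcal{N}(0,1/K)$ under $Q$. This is their law under uniform sampling. By \eqref{eq:Q}, uniform sampling followed by the Bayes recommendation attains the Bayes regret of $p$.

\subsection*{2. Uniform sampling is not Bayes.}

Let $M_{a}=\int\mu_{a}L_{\mu}\,p(d\mu)$. These are $\PP_{0}$-martingales, and the Bayes problem is to maximize $\E_{0}M_{I}(1)$. By \eqref{eq:swap1} and \eqref{eq:swap2}, whenever $q_{i}=q_{j}$ we have
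\begin{equation}\label{eq:factor}
M_{i}-M_{j}=(x_{i}-x_{j})\,\gamma_{ij}(x,q),
\end{equation}
where $\gamma_{ij}$ is continuous, strictly positive and of at most exponential growth.

Sample uniformly until time $1-\delta$, and let $\mathcal{E}$ be the event that, at that time,
\[
|x_{1}-x_{2}|\le1,\qquad1\le x_{1}+x_{2}\le2,\qquad-2\le x_{a}\le-1\ \text{ for }a\ge3.
\]
On $\mathcal{E}$, give arms 1 and 2 a share $\alpha\in\{1/K,1/2\}$ each of the remaining time. Split the rest equally, and recommend the better of arms 1 and 2. When $\alpha=1/K$ this is uniform sampling. Restricting the recommendation then loses only $o(\delta)$, since another arm would have to make up a deficit of at least one.

By the martingale property, the payoff on $\mathcal{E}$ equals
\[
\E_{0}\left[\mathbb{I}_{\mathcal{E}}\max(M_{1},M_{2})(1-\delta)\right]+\E_{0}\left[\mathbb{I}_{\mathcal{E}\cap\mathcal{S}}\,|M_{1}(1)-M_{2}(1)|\right],
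\]
where $\mathcal{S}$ is the event that $x_{1}-x_{2}$ has opposite signs at times $1-\delta$ and $1$. The first term does not depend on $\alpha$. In the second, the increment of $x_{1}-x_{2}$ is $\mathcal{N}(0,2\alpha\delta)$. Substitute $x_{1}-x_{2}=v\sqrt{\delta}$ at time $1-\delta$, and note that
\[
\iint\left(\sqrt{2\alpha}\,\zeta-|v|\right)_{+}\phi(\zeta)\,d\zeta\,dv=\alpha.
\]
By \eqref{eq:factor} and dominated convergence, the second term is $C_{p}\alpha\delta+o(\delta)$. The constant $C_{p}>0$ does not depend on $\alpha$. It is the integral of $\gamma_{12}$ against the terminal density of $(x_{1}-x_{2},x_{1}+x_{2},x_{3},\dots,x_{K})$ under uniform sampling, over the slice $x_{1}=x_{2}$ of $\mathcal{E}$.

Using $\alpha=1/2$ on $\mathcal{E}$, and the original policy elsewhere, therefore gains $C_{p}(1/2-1/K)\delta+o(\delta)$. This is positive for $K\ge3$ and small $\delta$, which contradicts Step 1 and proves Theorem \ref{thm:unknown}.\qed

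\section{Conclusion}

With equal variances and a known best mean, the two-arm equilibrium of \citet{A22} has an exact $K$-arm counterpart. Nature uses one support point per arm, the agent is indifferent between the two leading arms, and following the leader is minimax. We proved this for every $K$ under an exponential deadline and for all sufficiently large $K$ under a fixed budget. We expect Theorem \ref{thm:fixed}(ii) to hold for every $K$, but have not proved it. When the best mean is unknown, the budget is fixed and $K\ge3$, no finitely supported prior can certify a minimax policy. The exact policy in that case, and the case of unequal variances, remain open.

\end{document}
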